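# A HALF-STEP PROOF OF COMPARATOR-UNIFORM DYNAMIC REGRET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The existing proof of comparator-uniform dynamic regret under heavy-tailed noise (Anonymous, 2026) bounds the correlation between the noise and an arbitrary comparator path, and it uses three concentration events per expert. We prove the same theorem, for the same algorithm and assumptions, without forming that correlation. Each expert is compared with noiseless gradient descent run at half its step size. The noiseless sequence is predictable, and a deterministic inequality shows that it competes with every path. The expert's excess loss over it telescopes through the squared distance between the two sequences. One supermartingale and one application of Ville's inequality finish the argument. The constants $146$ and $160$ improve to $37$ and $46$, and the anytime theorem follows from a geometric series.

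## 1 INTRODUCTION

A learner in a changing environment is naturally judged against a moving comparator. The most informative comparator is usually identified after the run, and with stochastic gradients it then depends on the noise. A useful guarantee must therefore hold for all paths on one event. This note concerns how little is needed to prove such a guarantee when the noise has only a $p$-th moment, $p\in(1,2]$.

Zinkevich (2003) bounded the regret of projected online gradient descent (OGD) by the comparator's path length. Zhang et al. (2018) obtained the optimal dependence on an unknown path length by aggregating step sizes, and Aggarwal (2026a) found the heavy-tailed rate in expectation. Anonymous (2026), called the *source paper* below, introduced the algorithm BC-MW-OGD and proved a high-probability bound for all prefixes and paths at once. We know of no other proof of that theorem.

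Three tasks take up most of that proof.

1. *The noise is paired with the comparator.* A transfer lemma, built on a descent sequence driven by the centred noise, makes this term uniform over paths.
2. *The random sums are controlled separately.* Each expert needs one martingale bound and two bounds on sums of squares, followed by a union bound.
3. *The selected grid index is estimated.* Its prior cost is bounded in terms of the comparator's complexity.

None of these tasks appears in the proof given here. Table 1 compares the two arguments.

**Table 1:** Two analyses of BC-MW-OGD with $N$ experts.

| | Source paper | This note |
|---|---|---|
| Auxiliary sequence is driven by | centred clipped noise | true gradients, at half step |
| Noise–comparator term | uniform transfer lemma | absent |
| Concentration | two lemmas, three uses per expert | one one-step moment estimate |
| Events intersected | $3N+1$ | $1$ |
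| Prior cost | estimated for the selected index | one bound for all indices |
| Constants, fixed horizon | $146,\ 160$ | $37,\ 46$ |
| Constants, anytime | $960,\ 960$ | $127,\ 158$ |

This note makes three contributions.

- We remove the comparator before any probability is used, through a half-step comparison that needs only nonexpansiveness of projection.
- We prove the source paper's main theorem with one supermartingale. The only outside results used are nonexpansiveness and Ville's inequality.
- We recover its anytime theorem in a few lines.

## 2 RELATED WORK

### 2.1 Dynamic regret and aggregation

The algorithm, the form of both theorems, and the allocation of confidence across epochs belong to the source paper. So does the observation that bias offsets make the total wealth a supermartingale, which we reprove inside Lemma 3. The algorithm combines the step-size grid of Zhang et al. (2018), the Prod update of Cesa-Bianchi et al. (2007), and the rate-tilted weights of Gaillard et al. (2014). We use the usual logarithmic inequality for Prod, and Lemma 1 is the argument of Zinkevich (2003).

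Aggarwal (2026a) also charges a prior cost against the static rate. That work and its interval extension (Aggarwal, 2026b) use different algorithms and fix the comparator in advance.

### 2.2 Clipping and exponential supermartingales

Bias and second-moment estimates for truncated gradients are standard (Nazin et al., 2019; Gorbunov et al., 2020). Our Lemma 2 is a shortened form of the source paper's clipping lemma. Like Nazin et al. (2019), we leave the truncation error uncentred. The idea of placing an entire descent potential in one exponential supermartingale comes from Liu et al. (2023) and, for clipped methods, Nguyen et al. (2023).

### 2.3 Uniformity over comparators

The usual way to handle a data-dependent comparator is a "ghost" sequence that descends along the noise (Nemirovski et al., 2009; Nazin et al., 2019). Rakhlin & Sridharan (2017) develop the general link between regret inequalities and martingale tails. Jacobsen et al. (2026) use a virtual learner to cover arbitrary comparator sequences in linear bandits. The source paper's transfer lemma is a ghost argument.

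We also use a sequence that exists only in the analysis, but it descends along the true gradients and takes the place of the comparator. We are not aware of an earlier use of the half-step comparison for this purpose.

## 3 SETTING: MOVING COMPARATORS AND A $p$-TH MOMENT

### 3.1 Notation

Norms are Euclidean. We write $\Pi$ for projection onto the decision set $\mathcal X\subset\mathbb R^d$. Clipping is $C_\tau(z)=z\min\{1,\tau/\|z\|\}$, with $C_\tau(0)=0$. The filtration is $(\mathcal F_t)_{t\ge0}$, and $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. A sequence is *predictable* if its $t$-th term is $\mathcal F_{t-1}$-measurable. For $\delta\in(0,1)$ and the parameters of Section 3.3, set
$$h=\log(4/\delta),\qquad q=(p-1)/p,\qquad H=G+\sigma .$$

### 3.2 Protocol and criterion

In round $t$ the learner plays a predictable $x_t\in\mathcal X$, suffers $f_t(x_t)$, and observes a vector $\widehat g_t$. For $u_{1:n}\in\mathcal X^n$, define
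$$R_n(u)=\sum_{t=1}^n\big[f_t(x_t)-f_t(u_t)\big],\qquad P_n=\sum_{t=2}^n\|u_t-u_{t-1}\|,\qquad A_n=1+P_n/D .$$
The goal is one event of probability at least $1-\delta$ on which $R_n(u)$ is bounded for all $n$ and $u$.

### 3.3 Assumptions

The model is that of the source paper.

**Assumption 1 (Domain).** $\mathcal X$ is nonempty, closed and convex, with diameter at most $D$, where $D>0$.

**Assumption 2 (Losses).** Each $f_t$ is convex, $G$-Lipschitz and $\mathcal F_{t-1}\otimes\mathcal B(\mathcal X)$-measurable. It has an $\mathcal F_{t-1}$-measurable subgradient $g_t$ at $x_t$ with $\|g_t\|\le G$.

**Assumption 3 (Noise).** $\widehat g_t=g_t+\xi_t$, where $\mathbb E_{t-1}\xi_t=0$ and $\mathbb E_{t-1}\|\xi_t\|^p\le\sigma^p$ almost surely, with $p\in(1,2]$ and $\sigma\ge0$.

**Assumption 4 (Inputs).** The learner knows $D,G,\sigma,p$. Algorithm 1 also knows $T$. Neither algorithm uses $\delta$.

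Assumptions 1 and 2 give
$$R_n(u)\le\sum_{t=1}^n\langle g_t,x_t-u_t\rangle\le GDn. \tag{1}$$
If $H=0$, this already proves both theorems, whatever is played. We therefore assume $H>0$.

## 4 ALGORITHM: BC-MW-OGD RESTATED

### 4.1 Grid and prior

Let $C_T=\max\{H,G\sqrt T,\sigma T^{1/p}\}$ and $J=\lfloor\log_2(C_T/H)\rfloor$. For $i=0,\dots,J$, put
$$\eta_i=\frac{2^{i-1}D}{C_T},\qquad \tau_i=\frac D{\eta_i},\qquad \lambda_i=\frac{\eta_i}{4D^2},\qquad b_i=2^{p-1}D\sigma^p\tau_i^{1-p}.$$
The prior is $\pi_i=2^{-(i+1)}$ for $i<J$ and $\pi_J=2^{-J}$. These definitions give
$$\sum_i\pi_i=1,\qquad \pi_i\ge2^{-(i+1)},\qquad \eta_J\le\frac D{2H}<2\eta_J. \tag{2}$$

### 4.2 Expert and wealth updates

**Algorithm 1 (BC-MW-OGD; Anonymous, 2026).** Fix $z_\circ\in\mathcal X$, and start from $z_{1,i}=z_\circ$ and $w_{1,i}=\pi_i$. For $t=1,\dots,T$:

1. Play $x_t=\sum_i\lambda_iw_{t,i}z_{t,i}\big/\sum_i\lambda_iw_{t,i}$ and observe $\widehat g_t$.
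2. For each $i$, set $v_{t,i}=C_{\tau_i}(\widehat g_t)$ and update
$$z_{t+1,i}=\Pi(z_{t,i}-\eta_iv_{t,i}),\qquad w_{t+1,i}=w_{t,i}\big[1+\lambda_i\big(\langle v_{t,i},x_t-z_{t,i}\rangle-b_i\big)\big].$$

### 4.3 Unknown horizon

**Algorithm 2 (Anytime version; Anonymous, 2026).** For $k=0,1,\dots$, play rounds $2^k,\dots,2^{k+1}-1$ with a new copy of Algorithm 1 whose horizon is $2^k$.

## 5 MAIN RESULTS: FROM A HALF STEP TO ONE SUPERMARTINGALE

Appendix A states the standard tools, and Appendix B contains the complete proofs. The central idea is the following. Fix an expert, drop its index, and define
$$y_1=z_\circ,\qquad y_{t+1}=\Pi\big(y_t-\tfrac\eta2g_t\big). \tag{3}$$
This is OGD with exact gradients on the linear losses $\langle g_t,\cdot\rangle$. Its regret bound holds for every path on every realization. The learner therefore only needs to compete with the predictable sequence $(y_t)$. Nonexpansiveness gives
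$$\|z_{t+1}-y_{t+1}\|^2\le\|z_t-y_t\|^2-\eta\langle g_t,z_t-y_t\rangle-2\eta\langle v_t-g_t,z_t-y_t\rangle+\eta^2\big\|v_t-\tfrac12g_t\big\|^2. \tag{4}$$
The expert's excess loss $\langle g_t,z_t-y_t\rangle$ thus telescopes, up to a quadratic term and noise in a predictable direction. The step sizes must differ: if they were equal, the excess loss would cancel out of (4).

### 5.1 The fixed-horizon bound

**Theorem 1 (All prefixes and all paths).** *Under Assumptions 1–4, for every $\delta\in(0,1)$ there is an event of probability at least $1-\delta$ on which Algorithm 1 satisfies, for all $n\le T$ and all $u_{1:n}\in\mathcal X^n$,*
$$R_n(u)\le\min\Big\{GDn,\ 37\,GD\sqrt{T(A_n+h)}+46\,\sigma DT^{1/p}(A_n+h)^q\Big\}.$$

Theorem 1 of the source paper is this statement with constants $146$ and $160$. The event does not refer to $u$, so the path may be chosen after the run.

### 5.2 The anytime bound

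**Theorem 2 (No horizon).** *Let $m_n=1+\lfloor\log_2n\rfloor$ and $h_n=\log\big(4m_n(m_n+1)/\delta\big)$. Under Assumptions 1–4, there is an event of probability at least $1-\delta$ on which Algorithm 2 satisfies, for all $n\ge1$ and all $u_{1:n}\in\mathcal X^n$,*
$$R_n(u)\le\min\Big\{GDn,\ 127\,GD\sqrt{n(A_n+h_n)}+158\,\sigma Dn^{1/p}(A_n+h_n)^q\Big\}.$$

This implies the source paper's Theorem 2, where both constants are $960$.

## 6 CONCLUSION

For BC-MW-OGD, uniformity over comparator paths follows from the classical deterministic bound for gradient descent. The stochastic part of the analysis only has to compare each expert with a slower noiseless sequence, and one supermartingale does this for the whole grid. We have not revisited the source paper's lower bounds or the gap they leave in the deterministic term.

## A STANDARD TOOLS

**Projection.** Euclidean projection onto a nonempty closed convex set is $1$-Lipschitz and fixes every point of the set. The map $C_1$ is the projection onto the unit ball.

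**Ville's inequality** (Ville, 1939). A nonnegative supermartingale $(S_n)_{n=0}^T$ satisfies $\mathbb P(\max_nS_n\ge c)\le\mathbb ES_0/c$ for every $c>0$.

**Two scalar inequalities.**
$$\log(1+x)\ge x-x^2\quad(x\ge-\tfrac12),\qquad\qquad e^x\le1+x+x^2\quad(|x|\le1). \tag{5}$$
In the first, the difference of the two sides has derivative $x(1+2x)/(1+x)$, so it is smallest at $x=0$, where it vanishes. The second follows from $\sum_{k\ge2}1/k!<1$.

## B PROOFS OF THE REGRET BOUNDS

**Normalization.** Replace $\mathcal X$ by $\mathcal X/D$ and $f_t$ by $f_t(D\,\cdot)/D$. This divides the iterates, step sizes and regret by $D$. It leaves the gradients, thresholds, wealths and $A_n$ unchanged. We may therefore take $D=1$.

We drop the index $i$ while a single expert is considered. Put
$$a_t=\eta g_t,\qquad \varepsilon_t=\eta(v_t-g_t),\qquad s=(\eta\sigma)^p,\qquad \beta=\eta b=2^{p-1}s .$$
By (2), $\eta(G+\sigma)\le\frac12$. Hence $\|a_t\|\le\frac12$ and $s\le\beta\le\min\{2s,\frac12\}$. Clipping and the wealth update now read
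$$a_t+\varepsilon_t=C_1(a_t+\eta\xi_t),\qquad w_{t+1}=w_t(1+\mu_t),\qquad \mu_t=\tfrac14\big(\langle a_t+\varepsilon_t,x_t-z_t\rangle-\beta\big).$$
Whenever $x_t\in\mathcal X$, we have $|\mu_t|\le\frac38$. By induction, all wealths are positive and every $x_t$ lies in $\mathcal X$. The sequences $x_t,z_t,w_t$ and the sequence $y_t$ of (3) are predictable. Define
$$L_n=\sum_{t=1}^n\langle a_t,x_t-y_t\rangle .$$

**Lemma 1 (Removing the comparator).** *On every realization, for all $n\le T$ and all $u_{1:n}\in\mathcal X^n$,*
$$\eta R_n(u)\le L_n+2A_n+\tfrac14\eta^2G^2n .$$

*Proof of Lemma 1.* Set $u_{n+1}=u_n$. For $y\in\mathcal X$, the function $\|y-\cdot\|^2$ is $2$-Lipschitz on $\mathcal X$. Together with nonexpansiveness, this gives
$$\|y_{t+1}-u_{t+1}\|^2-2\|u_{t+1}-u_t\|\le\|y_{t+1}-u_t\|^2\le\|y_t-u_t\|^2-\langle a_t,y_t-u_t\rangle+\tfrac14\eta^2G^2 .$$
Summing yields $\sum_{t\le n}\langle a_t,y_t-u_t\rangle\le1+2P_n+\frac14\eta^2G^2n$. Add $L_n$ and use (1). ∎

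**Lemma 2 (Clipped noise).** *We have $\|\varepsilon_t\|\le\frac32$, $\ \|\mathbb E_{t-1}\varepsilon_t\|\le s$, and $\mathbb E_{t-1}\|\varepsilon_t\|^2\le\frac32s$.*

*Proof of Lemma 2.* Let $\rho=\eta\|\xi_t\|$, and note that $\min\{\rho,\rho^2\}\le\rho^p$. The triangle inequality gives $\|\varepsilon_t\|\le\frac32$. Since $C_1(a_t)=a_t$, nonexpansiveness gives $\|\varepsilon_t\|\le\rho$. Therefore $\|\varepsilon_t\|^2\le\min\{\frac32\rho,\rho^2\}\le\frac32\rho^p$. The part removed by clipping satisfies
$$\|\varepsilon_t-\eta\xi_t\|=(\|a_t+\eta\xi_t\|-1)_+\le(\rho-\tfrac12)_+\le\min\{\rho,\rho^2\}\le\rho^p .$$
Take conditional expectations, using $\mathbb E_{t-1}\xi_t=0$ and $\mathbb E_{t-1}\rho^p\le s$. ∎

**Lemma 3 (One supermartingale).** *For each expert and $0\le n\le T$, let*
$$\Phi_n=L_n+\|z_{n+1}-y_{n+1}\|^2-4\log\frac{w_{n+1}}{\pi}-(3\eta^2G^2+13s)\,n .$$
*Then $S_n=\sum_i\big(w_{n+1,i}+\pi_ie^{\Phi_{n,i}/8}\big)$ is a nonnegative supermartingale with $S_0=2$.*

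*Proof of Lemma 3.* Each $S_n$ is positive, bounded and $\mathcal F_n$-measurable. Since $\Phi_0=0$ and $w_1=\pi$, we have $S_0=2$.

*The wealth terms.* Lemma 2 and $\beta\ge s$ give $\mathbb E_{t-1}\mu_t\le\frac14\langle a_t,x_t-z_t\rangle=\lambda\langle g_t,x_t-z_t\rangle$. By the definition of $x_t$,
$$\mathbb E_{t-1}\sum_i(w_{t+1,i}-w_{t,i})\le\Big\langle g_t,\sum_i\lambda_iw_{t,i}(x_t-z_{t,i})\Big\rangle=0 .$$

*The exponential terms.* It remains to show that $\mathbb E_{t-1}e^{(\Phi_t-\Phi_{t-1})/8}\le1$ for each expert. The first three parts of $\Phi$ change by
$$\begin{aligned}
L_t-L_{t-1}&=\langle a_t,x_t-y_t\rangle,\\
\|z_{t+1}-y_{t+1}\|^2-\|z_t-y_t\|^2&\le-\langle a_t+2\varepsilon_t,z_t-y_t\rangle+\|\tfrac12a_t+\varepsilon_t\|^2,\\
-4\log(1+\mu_t)&\le-\langle a_t+\varepsilon_t,x_t-z_t\rangle+\tfrac12\|a_t+\varepsilon_t\|^2+3s .
\end{aligned}$$
The second line is (4). The third follows from (5), because $4\mu_t^2\le\frac12\|a_t+\varepsilon_t\|^2+\frac12\beta^2$ and $\beta+\frac12\beta^2\le\frac54\beta\le3s$.

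Add the three lines. The vector $a_t$ cancels from the three inner products. The two squared norms sum to
$$\tfrac34\|a_t\|^2+2\langle a_t,\varepsilon_t\rangle+\tfrac32\|\varepsilon_t\|^2\le3\eta^2G^2+2\|\varepsilon_t\|^2,$$
where we used $2\langle a,\varepsilon\rangle\le2\|a\|^2+\frac12\|\varepsilon\|^2$. Consequently
$$\Phi_t-\Phi_{t-1}\le X_t-10s,\qquad X_t:=\langle\varepsilon_t,\,2y_t-x_t-z_t\rangle+2\|\varepsilon_t\|^2 .$$
The vector $2y_t-x_t-z_t$ is predictable and has norm at most $2$. Lemma 2 therefore gives
$$|X_t|\le5\|\varepsilon_t\|\le8,\qquad \mathbb E_{t-1}X_t\le2s+3s=5s,\qquad \mathbb E_{t-1}X_t^2\le25\cdot\tfrac32s\le40s .$$
By (5), $\mathbb E_{t-1}e^{X_t/8}\le1+\frac{5s}8+\frac{40s}{64}\le e^{10s/8}$, as required. ∎

*Proof of Theorem 1.* By Lemma 3 and Ville's inequality, the event $\{\max_{n\le T}S_n<2/\delta\}$ has probability at least $1-\delta$. Fix a realization in it, a prefix $n$ and a path $u$, and write $B=A_n+h\ge1$.

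*A bound from every expert.* The summands of $S_n$ are positive and $\pi_i\ge2^{-(i+1)}$. Hence $\log(w_{n+1,i}/\pi_i)$ and $\Phi_{n,i}/8$ are both at most $h+i\log2$. The definition of $\Phi$ then gives
$$L_{n,i}\le12(h+i\log2)+(3\eta_i^2G^2+13\eta_i^p\sigma^p)\,T .$$
Every index satisfies $i\le2^{i-1}=\eta_iC_T$, and $12\log2<9$. Substituting into Lemma 1 and dividing by $\eta_i$, we obtain
$$R_n(u)\le\frac{12B}{\eta_i}+9C_T+4\eta_iG^2T+13\eta_i^{p-1}\sigma^pT\qquad\text{for every }i. \tag{6}$$

*Choosing the expert.* Let $K_1=G\sqrt{TB}$, $K_2=\sigma T^{1/p}B^q$ and $K=K_1+K_2$, so that $C_T\le K$. If $T\le4B$, then (1) gives $R_n(u)\le GT\le2K_1$, which suffices. If $T>4B$, then
$$2H\le\frac KB=G\Big(\frac TB\Big)^{1/2}+\sigma\Big(\frac TB\Big)^{1/p}\le2C_T .$$
By (2), this means $\eta_0\le B/K<2\eta_J$. Some $i$ therefore satisfies $\eta_i\le B/K<2\eta_i$, and for this index
$$\frac B{\eta_i}\le2K,\qquad \eta_iG^2T\le\frac{K_1^2}K\le K_1,\qquad \eta_i^{p-1}\sigma^pT\le\frac{K_2^p}{K^{p-1}}\le K_2 .$$
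Now (6) gives $R_n(u)\le33K+4K_1+13K_2=37K_1+46K_2$. The other term of the minimum is (1). ∎

*Proof of Theorem 2.* Epoch $k$ satisfies the assumptions for the shifted filtration $(\mathcal F_{2^k-1+t})_{t\ge0}$. Apply Theorem 1 to it with $\delta_k=\delta/((k+1)(k+2))$. Since $\sum_{k\ge0}\delta_k=\delta$, all the resulting events hold together with probability at least $1-\delta$.

Fix a realization in their intersection, and fix $n$ and $u$. The first $n$ rounds meet exactly the epochs with $2^k\le n$. In each of them, the corresponding part of $u$ has complexity at most $A_n$, and $\log(4/\delta_k)\le h_n$. Thus
$$R_n(u)\le\sum_{k:\,2^k\le n}\Big[37\,G\,2^{k/2}(A_n+h_n)^{1/2}+46\,\sigma\,2^{k/p}(A_n+h_n)^q\Big].$$
For $r\ge\frac12$, the geometric series satisfies $\sum_{k:\,2^k\le n}2^{kr}\le n^r/(1-2^{-1/2})=(2+\sqrt2)\,n^r$. Finally, $37(2+\sqrt2)<127$ and $46(2+\sqrt2)<158$. Taking the minimum with (1) completes the proof. ∎
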